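# Faithful Normalization: The Critical Logit Scale for Stably Simulating Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing queries and keys bounds the attention logits by a scale $\beta$, but it also shifts the attention weights. We determine how $\beta$ must grow with the sequence length $L$ for this shift to be avoidable. Consider un-normalized attention in a fixed dimension $D\ge5$ with polynomially bounded entries. We prove that a stable network of $L^{o(1)}$ normalized heads can always reproduce it if and only if $\beta/\log L\to\infty$. Here stable means that the heads are combined by convex mixing, at any depth, or by $L^{o(1)}$-Lipschitz maps, at bounded depth. In such networks the customary scale $O(\log L)$ requires polynomially many heads, however wide they are. Conversely, a construction from class field towers shows that $L^\varepsilon$ heads of scale and dimension $O_\varepsilon(\log L)$ suffice for every $\varepsilon>0$. For $D=5$ and a single normalized head of scale $L^b$, the worst-case shift in KL divergence is $(\max\{0,1-4b\}+o(1))\log L$. The results are asymptotic and use no complexity assumptions.

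## 1 Introduction

A Transformer relates the tokens of a sequence through attention. Queries and keys $Q,K\in\mathbb R^{L\times D}$, with rows $q_i$ and $k_j$, define the matrix
$$A=\operatorname{softmax}(QK^\top),$$
which maps values $v$ to $Av$. The softmax acts on rows, and we absorb the factor $1/\sqrt D$ into $Q$.

To stabilize training, the vectors entering the dot product are often normalized [1, 2]. A *normalized head of scale $\beta$* is a matrix
$$\tilde A=\operatorname{softmax}\big(\beta\langle\tilde q_i,\tilde k_j\rangle\big),\qquad\|\tilde q_i\|_2=\|\tilde k_j\|_2=1,$$
where the unit vectors may have any dimension. UnitNorm, proposed by Huang, Kümmerle and Zhang [1], gives $\beta=\tilde D^{k-1/2}$ in dimension $\tilde D$ with modulus $k$. They call the discrepancy between $A$ and $\tilde A$ *attention shift*, design UnitNorm to reduce it, and study the choice of $k$ through an entropy lower bound.

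That bound is $o(1)$ once $\beta\ge\log L$, and other work also points to a logarithmic scale [3, 4, 5]. These analyses ask whether attention can be sharp. They leave open the question behind UnitNorm: can a normalization preserve the original attention, and what scale does this take?

Our contributions are as follows.

1. For one normalized head and five-dimensional inputs, we find the worst-case trade-off between scale and KL shift. The critical scale is $L^{1/4+o(1)}$.
2. For stable networks, we show that every scale $O(\log L)$ requires polynomially many heads, already for five-dimensional inputs.
3. For inputs of fixed dimension with polynomially bounded entries, we show that every scale of larger order allows $L^{o(1)}$ heads. The threshold is therefore sharp.

## 2 Challenges in Normalization

Our lower bounds let the normalized vectors depend arbitrarily on all of $Q$ and $K$. They thus cover every centering rule, learned feature map and positional encoding that ends in a dot product of bounded vectors.

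The hard instance comes from a time series task. Key $j$ records two consecutive observations $(x_j,y_j)$. Query $i$ holds an affine one-step law $(a_i,b_i)$ and attends to the steps that obey it up to noise $\delta$:
$$A_{ij}\propto\exp(-r_{ij}^2/\delta^2),\qquad r_{ij}=y_j-a_ix_j-b_i.\tag{1}$$
Terms depending only on $i$ cancel, so this is attention in dimension five, with
$$q_i=\delta^{-1}(-1,\,2a_i,\,-a_i^2,\,2b_i,\,-2a_ib_i),\qquad k_j=\delta^{-1}(y_j^2,\,x_jy_j,\,x_j^2,\,y_j,\,x_j).$$

### 2.1 Attention shift in one head

We first measure the shift by KL divergence, one of the metrics of [1]. Let
$$\operatorname{Shift}(L,\beta)=\sup_{Q,K\in\mathbb R^{L\times5}}\ \inf_{\tilde A}\ \frac1L\sum_i\operatorname{KL}(A_i\,\|\,\tilde A_i),$$
where $\tilde A$ ranges over normalized heads of scale $\beta$.

**Theorem 2.1 (Optimal shift of one head in dimension five).** For every fixed $b>0$,
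$$\lim_{L\to\infty}\frac{\operatorname{Shift}(L,L^b)}{\log L}=\max\{0,1-4b\}.$$
Moreover, $\operatorname{Shift}(L,\beta)\ge\log(L/\beta^4)-O(1)$ whenever $\log L\le\beta\le L^{1/4}$.

**Remark 2.2.** Uniform attention always has shift at most $\log L$. So in the worst case, no single head of scale $L^{o(1)}$ improves on uniform attention to leading order.

### 2.2 Attention shift in deep networks

A network might repair the shift using more heads or more layers. We consider two models, both on $L$ positions.

A *mixing network* has normalized heads $\tilde A^1,\dots,\tilde A^M$ and stochastic matrices $P^1=I,P^2,\dots,P^{M+1}$. Row $i$ of $P^h$ is an arbitrary convex combination of the $i$th rows of $I$ and of $\tilde A^gP^g$ for $g<h$. The effective attention is $P=P^{M+1}$. This extends attention rollout [6] to any depth and wiring, with gates that vary by position.

A *normalized Transformer* of depth $T$, with $H$ heads per layer and gain $\Lambda\ge1$, also allows signs and nonlinearities.

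- It reads $v\in[-1,1]^L$. Position $i$ holds a state in a normed space, initially $v_i$ and finally a real output.
- Each head maps the state at each position to a unit query, a unit key and a value of norm at most one. It returns the attention-weighted averages of the values.
- The new state at a position is a function of the old state and the $H$ head outputs there.
- All these maps are $\Lambda$-Lipschitz, the last for the sum of the norms of its arguments. They may otherwise depend arbitrarily on the position, head, layer, $Q$ and $K$.

**Theorem 2.3 (Logarithmic scale has polynomial cost).** There is an absolute constant $C$ such that for every sufficiently large $L$, some $Q,K\in[-L,L]^{L\times5}$ have the following properties. Let $\alpha\ge1$, let all heads have scale $\beta=\alpha\log L$, and put $c_0=10^{-4}$.

(a) Every mixing network with $M\ge1$ heads satisfies
$$\frac1L\sum_i\operatorname{TV}(A_i,P_i)\ge1-CM^3L^{-c_0/\sqrt\alpha},$$
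where $\operatorname{TV}$ is total variation distance.

(b) Every normalized Transformer that computes $Av$ with entrywise error at most $1/L$ for all $v\in[-1,1]^L$ satisfies
$$(\beta\Lambda H)^T\ge L^{c_0/\sqrt\alpha}.$$

The reason is that dot products of bounded vectors barely distinguish the thin strips in (1) from much wider strips. Each head therefore captures only a small part of $A$. Depth helps little because two strips share very few keys, so an average formed for one query is of little use to another. All proofs are in Appendix A.

## 3 Methodology

To match Theorem 2.3, we sort the keys of each query into classes of nearly equal logit and use one head per class. That head must separate its class from all other keys by a logit gap of order $\log L$. At scale $O(\log L)$, this calls for a constant gap between cosines, although the original logits may agree to polynomially small relative error.

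We obtain the gap by rounding to algebraic integers. Take a number field with $N$ embeddings $\sigma_1,\dots,\sigma_N$, all real. We encode queries and keys as vectors $y_i,x_j$ of algebraic integers with small conjugates, so that $\langle y_i,x_j\rangle$ encodes the logit. The head for a value $u$ has logits
$$-\frac{5\log L}{N}\sum_{s=1}^N\sigma_s\big(\langle y_i,x_j\rangle-u\big)^2\tag{2}$$
plus a bounded correction. The conjugates of a nonzero algebraic integer have product at least one in absolute value. By the AM–GM inequality, (2) is either zero or at most $-5\log L$. In fixed dimension, class field towers let us take $N$ of order $\log L$ while all conjugates stay bounded.

### 3.1 Theoretical foundation

**Theorem 3.1 (Simulation with $L^\varepsilon$ heads).** For every $c\ge1$ and $0<\varepsilon<1$ there is a $\kappa$ such that the following holds for all sufficiently large $L$, all $1\le D\le L$ and all $Q,K\in[-L^c,L^c]^{L\times D}$.

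(a) There are $H\le L^\varepsilon$ normalized heads $\tilde A^h$, of scale $(2D)^\kappa\log L$ and dimension $O_{c,\varepsilon}(D^2\log(2D)\log L)$, and convex weights $(g_{ih})_h$ for each $i$, such that
$$\Big\|A_i-\sum_hg_{ih}\tilde A^h_i\Big\|_1\le\frac1L\qquad\text{for every }i.$$

(b) One network, depending only on $L,D,c,\varepsilon$, maps the tokens $(q_i,k_i,v_i)$ to $Av$ with entrywise error at most $1/L$, for all $v\in[-1,1]^L$. It has $O(c/\varepsilon)$ layers of at most $L^\varepsilon$ such heads, one extra token, and unrestricted position-wise maps.

### 3.2 Overcoming attention shift

The lower and upper bounds meet at the same threshold.

**Corollary 3.2 (The critical scale).** Fix $D\ge5$ and $c\ge1$, and let $\beta=\beta(L)>0$. The following are equivalent, with all bounds uniform over $Q,K\in[-L^c,L^c]^{L\times D}$.

1. $\beta/\log L\to\infty$.
2. Every $A$ is within mean total variation $o(1)$ of a mixing network with $L^{o(1)}$ heads of scale $\beta$.
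3. Every map $v\mapsto Av$ is computed on $[-1,1]^L$, with entrywise error at most $1/L$, by a normalized Transformer of scale $\beta$ and bounded depth with $H,\Lambda\le L^{o(1)}$.

When these hold, depth one and gain one suffice.

## 4 Discussion

### 4.1 Related work

**Choice of scale.** Logarithmic scaling is proposed in [3, 4]. Chen, Lin, Polyanskiy and Rigollet [5] prove that it is critical for tokens near a simplex, where a constant cosine gap is assumed. Sanford, Hsu and Telgarsky [7] construct heads for sparse averaging, and they also allow unrestricted position-wise maps. Yang et al. [8] simulate hard attention with a temperature governed by the score gap. We know of no earlier threshold for simulating general un-normalized attention.

**Algorithms for attention.** The algorithms in [9, 10] restrict each row to a window below its maximum and use geometric range searching. We use both ideas. Haverbeck et al. [11] prove conditional running-time lower bounds at logarithmic scale, and use dummy keys to read off a normalizer. Our lower bounds concern representation and are unconditional.

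**Margins and discrepancy.** Low-dimensional halfspaces can have polynomially small margin in every embedding [12, 13]. Lemma A.1 is a form of this phenomenon, based on the classical smoothing property of the Radon transform. Its sampling step follows the approach of [14]. The five-dimensional lift appears in [15], and the link between factorization norms and discrepancy in [16]. Lemma A.2 uses Chebyshev amplification as in [17], and the resulting trade-off resembles Merlin–Arthur bounds [18]. Using small intersections to prevent the sharing of sums goes back to Nechiporuk [19].

**Reducing weights.** Large weights are traded for many small-weight tests in [20, 21]. Rubinstein [22] creates a constant gap for Boolean vectors using few guesses and algebraic geometry codes. Class field towers give good codes [23] and sphere packings [24]. Saha, Xu and Ye [25] draw on them for a reduction in the direction opposite to ours, from logarithmic to low dimension.

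### 4.2 Choosing the modulus

In the setting of Corollary 3.2, UnitNorm heads of dimension $\tilde D$ need $\tilde D^{k-1/2}/\log L\to\infty$. This is also sufficient when $\tilde D/\log L\to\infty$, since the vectors of Theorem 3.1 then fit. For $k=1$, which is RMSNorm without learned gains, the exact condition is $\tilde D/\log^2L\to\infty$.

## 5 Limitations

- **Stability.** Theorem 2.3 does not exclude networks that amplify small signals by polynomial factors. It also allows no padding tokens.
- **Constants.** The results are worst-case and asymptotic, with constants far from practical sizes. We report no experiments.
- **Feature maps.** Our rounding maps are discontinuous in $Q$ and $K$. We do not show that small feed-forward layers can compute or learn them.
- **Remaining gaps.** We do not settle $D\le4$, the optimal exponent as a function of $\alpha$, or the single-head trade-off in total variation.

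## 6 Conclusion

For polynomially bounded attention in a fixed dimension of at least five, a stable network of subpolynomially many normalized heads can always remove attention shift exactly when its scale outgrows $\log L$. Logarithmic scale is enough to make attention sharp, but in such networks it preserves attention only at a polynomial cost in heads.

## References

[1] N. Huang, C. Kümmerle, X. Zhang. UnitNorm: Rethinking normalization for Transformers in time series. arXiv:2405.15903, 2024.

[2] A. Henry, P. Dachapally, S. Pawar, Y. Chen. Query-key normalization for Transformers. Findings of EMNLP, 2020.

[3] D. Chiang, P. Cholak. Overcoming a theoretical limitation of self-attention. ACL, 2022.

[4] K. Nakanishi. Scalable-softmax is superior for attention. arXiv:2501.19399, 2025.

[5] S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet. Critical attention scaling in long-context Transformers. arXiv:2510.05554, 2025.

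[6] S. Abnar, W. Zuidema. Quantifying attention flow in Transformers. ACL, 2020.

[7] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of Transformers. NeurIPS, 2023.

[8] A. Yang, L. Strobl, D. Chiang, D. Angluin. Simulating hard attention using soft attention. arXiv:2412.09925, 2024.

[9] S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840, 2025.

[10] Z. Huang, G. Chen. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.

[11] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.

[12] H. Hatami, K. Hosseini, S. Lovett. Sign-rank vs. discrepancy. Theory of Computing 18(19), 2022.

[13] M. Ahmed, T.-M. Cheung, H. Hatami, K. Sareen. Communication complexity and discrepancy of halfplanes. SoCG, 2024.

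[14] M. Rudelson, R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. J. ACM 54, 2007.

[15] J. Erickson. Space-time tradeoffs for emptiness queries. SIAM J. Comput. 29, 2000.

[16] N. Linial, A. Shraibman. Learning complexity vs communication complexity. Combin. Probab. Comput. 18, 2009.

[17] A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. J. Comput. Syst. Sci. 74, 2008.

[18] H. Klauck. Rectangle size bounds and threshold covers in communication complexity. CCC, 2003.

[19] E. Nechiporuk. On a Boolean matrix. Systems Theory Research 21, 1971.

[20] M. Goldmann, J. Håstad, A. Razborov. Majority gates vs. general weighted threshold gates. Comput. Complexity 2, 1992.

[21] A. Abboud, K. Lewi, R. Williams. Losing weight by gaining edges. ESA, 2014.

[22] A. Rubinstein. Hardness of approximate nearest neighbor search. STOC, 2018.

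[23] H. W. Lenstra. Codes from algebraic number fields. In Mathematics and Computer Science II, 1986.

[24] S. Litsyn, M. Tsfasman. Constructive high-dimensional sphere packings. Duke Math. J. 54, 1987.

[25] B. Saha, Y. Xu, C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887, 2026.

[26] J. Matoušek. Reporting points in halfspaces. Comput. Geom. 2, 1992.

[27] E. Golod, I. Shafarevich. On the class field tower. Izv. Akad. Nauk SSSR Ser. Mat. 28, 1964.

[28] J. Martinet. Tours de corps de classes et estimations de discriminants. Invent. Math. 44, 1978.

## Appendix A. Proofs

### A.1 Notation

Throughout, $L$ is large, logarithms are natural, and $C$ denotes absolute constants that may change. Scalar functions act on matrices entrywise.

Let $\gamma_2(F)$ be the minimum of $\max_i\|u_i\|_2\max_j\|w_j\|_2$ over all factorizations $F_{ij}=\langle u_i,w_j\rangle$. This norm bounds every entry and is submultiplicative under entrywise products. It does not increase when rows or columns are repeated, deleted or added as zeros.

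If $\gamma_2(F)\le\beta$, then $\operatorname{softmax}(F)$ is a normalized head of scale $\beta$: equalize the norms using one extra coordinate for queries and another for keys. Conversely, a normalized head of scale $\beta$ satisfies
$$\gamma_2\big(\log(L\tilde A)\big)\le2\beta,\tag{3}$$
because $\log(L\tilde A)$ differs from the logits by row constants in $[-\beta,\beta]$.

Put $\operatorname{disc}(E)=L^{-1}\max_{s,t\in[-1,1]^L}s^\top Et$. Grothendieck's inequality gives
$$\frac1L\Big|\sum_{i,j}E_{ij}F_{ij}\Big|\le2\gamma_2(F)\operatorname{disc}(E).\tag{4}$$

Both lower bounds use (1) with independent uniform $(a_i,b_i)\in[0,1]^2$ and $(x_j,y_j)\in[0,1]\times[-1,3]$. Set $m=\delta L$. The entries of $Q$ and $K$ lie in $[-L,L]$ when $m\ge9$. For $0<w\le1$, define
$$p_w(r)=\frac4{w\sqrt\pi}e^{-r^2/w^2}\le\frac3w,\qquad U^w_{ij}=\frac{p_w(r_{ij})}L,\qquad Z_i=\sum_jU^\delta_{ij}.$$
Then $A_{ij}=U^\delta_{ij}/Z_i$. Given $a_i,b_i,x_j$, the residual $r_{ij}$ is uniform on an interval of length four containing $[-1,1]$. Hence, conditionally on query $i$,
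$$1-\delta^2\le\mathbb EZ_i\le1,\qquad\operatorname{Var}Z_i\le3/m.\tag{5}$$

### A.2 Proof of Theorem 2.1

**Lower bound.** Let $\log L\le\beta\le L^{1/4}$. Take $m=\beta^2$ and $w=\beta^{-2}$, so that $\delta\le w$. Lemma A.1 below gives $\mathbb E\operatorname{disc}(A-U^w)\le C/\beta$.

We first bound the entropy $\operatorname{Ent}(A_i)$. By (5), the event $Z_i<1/2$ has probability at most $C/m$. It contributes at most $C\log L/m\le C$ to the expected entropy. Otherwise, Jensen's inequality gives
$$\operatorname{Ent}(A_i)\le2\log\sum_j\sqrt{A_{ij}}\le2\log\Big(1+\sum_j\sqrt{2U^\delta_{ij}}\Big).$$
The last sum has expectation at most $CL\delta/\sqrt m=C\sqrt m$. Thus $\mathbb E\operatorname{Ent}(A_i)\le2\log\beta+C$.

For any normalized head of scale $\beta$, put $F=\log(wL\tilde A)$. By (3), $\gamma_2(F)\le2\beta+2\log\beta\le3\beta$. Since $F_{ij}\le wL\tilde A_{ij}$ and $0\le U^w_{ij}\le3/(wL)$, we have $\sum_jU^w_{ij}F_{ij}\le3$. So (4) gives
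$$\begin{aligned}\frac1L\sum_i\operatorname{KL}(A_i\|\tilde A_i)&=\log(wL)-\frac1L\sum_i\operatorname{Ent}(A_i)-\frac1L\sum_{i,j}A_{ij}F_{ij}\\&\ge\log(wL)-\frac1L\sum_i\operatorname{Ent}(A_i)-3-6\beta\operatorname{disc}(A-U^w).\end{aligned}$$
The last line does not involve $\tilde A$, and its expectation is at least $\log(L/\beta^4)-C$. Some instance attains this bound.

**Upper bound.** We use Matoušek's partition theorem for shallow hyperplanes [26] in the following form. Given $n$ points in general position in $\mathbb R^5$ and $2\le p<n$, one can split them into at most $2p$ classes of at most $2n/p$ points. Each class is enclosed in a possibly unbounded simplex, and any hyperplane with all the points on one side crosses at most $C\sqrt p$ of these simplices.

We will bound the ratios $A_{ij}/\tilde A_{ij}$, so we may perturb the keys into general position at the cost of a factor two. Fix $0<\theta<\min\{1,4b\}$ and a large constant $p$. Apply the theorem recursively to the keys, to depth $\ell=\lfloor\theta\log L/\log p\rfloor$. A class of at most $p$ keys is split into singletons, each enclosed by itself.

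For query $i$, define the affine function
$$S_i(x)=1+\max_l\langle q_i,k_l\rangle-\langle q_i,x\rangle,$$
whose minimum over the keys is one. Starting from the children of the root, descend only through nodes whose simplex is crossed by $\{S_i=0\}$. The nodes where this search stops partition the keys, and there are at most $2p\ell(C\sqrt p)^\ell$ of them. We define logits $F_{ij}$ on each such node.

*Uncrossed nodes.* Intersect the simplex with a cube containing all keys. The result has a bounded number of vertices $z_l$, and $S_i(z_l)\ge0$. Write each key of the node as a convex combination $k_j=\sum_l\lambda_{jl}z_l$, and set
$$F_{ij}=-\sum_l\min\{S_i(z_l)\lambda_{jl},\,\log L\}.$$
Then $e^{-S_i(k_j)}\le e^{F_{ij}}\le e^{-S_i(k_j)}+1/L$.

*Crossed nodes.* These have depth $\ell$ and at most $s=L(2/p)^\ell$ keys. Let $e^{F_{ij}}$ be the larger of $1/L$ and the average of $e^{-S_i}$ over the keys of the node.

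In both cases $e^{F_{ij}}\ge e^{-S_i(k_j)}/s$. Also,
$$\sum_je^{F_{ij}}\le1+\sum_je^{-S_i(k_j)}\le4\sum_je^{-S_i(k_j)}.$$
Thus $\tilde A=\operatorname{softmax}(F)$ satisfies $A_{ij}/\tilde A_{ij}\le4s$. Its shift is at most $(1-\theta+O(1/\log p)+o(1))\log L$.

It remains to bound $\gamma_2(F)$. A matrix $\min\{f_ig_j,\log L\}$ with $f_i,g_j\ge0$ has norm $O(\log^2L)$. To see this, sort the $g_j$. In each row, the columns with $f_ig_j\le\log L$ form an initial segment, which is a disjoint union of dyadic intervals of distinct lengths. For each length, the resulting blocks have disjoint rows and disjoint columns. On each block, $f_ig_j-\log L$ has norm at most $2\log L$. Sum over the lengths and add the constant $\log L$.

Hence the part of $F$ belonging to one node has norm $O(\log^2L)$. Each key belongs to at most $\ell$ nodes below the root. Concatenating the factorizations gives
$$\gamma_2(F)\le C\log^2L\,\big(2p\ell^2(C\sqrt p)^\ell\big)^{1/2}\le L^{\theta/4+O(1/\log p)+o(1)}.$$
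This is at most $L^b$ for large $p$ and $L$. Let $L\to\infty$, then $p\to\infty$, and finally $\theta\to\min\{1,4b\}$. ∎

**Lemma A.1 (Thin strips resemble wide strips).** For $0<\delta\le w\le1$,
$$\mathbb E\operatorname{disc}(A-U^w)\le C\big(\sqrt w+1/\sqrt m\big).$$

*Proof.* Let $\psi=p_\delta-p_w$. Its Fourier transform satisfies
$$|\hat\psi(\xi)|=4\big(e^{-\delta^2\xi^2/4}-e^{-w^2\xi^2/4}\big)\le4\min\{1,w^2\xi^2\}\le4\sqrt{w|\xi|}.$$
Let $f(a,b)$ and $g(x,y)$ be bounded by one and supported on the two sampling rectangles. Taking Fourier transforms in their second variables,
$$\int f(a,b)g(x,y)\psi(y-ax-b)=\frac1{2\pi}\int\hat\psi(\xi)\iint\hat f(a,\xi)\hat g(x,-\xi)e^{-i\xi ax}\,da\,dx\,d\xi.$$
The kernel $e^{-i\xi ax}$ has operator norm $(2\pi/|\xi|)^{1/2}$ on $L^2(\mathbb R)$. By Cauchy–Schwarz and Plancherel, the integral is at most $C\sqrt w$ in absolute value.

Next we pass to samples. For a kernel $\Psi$ and probability measures $\mu,\nu$, consider
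$$\sup_{|f|,|g|\le1}\iint fg\Psi\,d\mu\,d\nu=\sup_{|g|\le1}\int\Big|\int\Psi g\,d\nu\Big|\,d\mu.$$
Replace $\mu$ by the empirical measure of samples $X_1,\dots,X_L$. By symmetrization and the contraction principle, with independent signs $\epsilon_i$, the expected increase is at most
$$2\,\mathbb E\int\Big|\frac1L\sum_i\epsilon_i\Psi(X_i,\cdot)\Big|\,d\nu\le\frac{2\|\Psi\|_{L^2(\mu\times\nu)}}{\sqrt L}.$$
Apply this to the queries and then to the keys. Since $\mathbb E\psi(r_{ij})^2\le6/\delta$, we obtain $\mathbb E\operatorname{disc}(U^\delta-U^w)\le C(\sqrt w+1/\sqrt m)$.

Finally, $\operatorname{disc}(A-U^\delta)\le L^{-1}\sum_i|1-Z_i|$. By (5), this has expectation at most $\delta^2+\sqrt{3/m}$. ∎

### A.3 Proof of Theorem 2.3

**The instance.** Take $m=L^{1/10}$ and $w=L^{-1/10}$. Write $U=U^w$ and $J_i=\{j:|r_{ij}|\le\delta\log L\}$. With probability tending to one, the following hold.

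- **(P1)** $\operatorname{disc}(A-U)\le L^{-1/25}$ and $U_{ij}\le3L^{-9/10}$.
- **(P2)** All entries of $A$ are at most $6/m$, and all column sums are at most $10$. Each $J_i$ has at most $m\log L$ elements, and $\sum_{j\notin J_i}A_{ij}\le L^{-2}$.
- **(P3)** All but at most $L^{3/4}$ rows are *good*, and distinct good rows satisfy $|J_i\cap J_{i'}|\le30$.

Property (P1) follows from Lemma A.1 and Markov's inequality.

For (P2), the entries of $U^\delta$ lie in $[0,3/m]$. Given its key, a column sum has mean at most four. Chernoff bounds and a union bound show that all $Z_i\ge1/2$, all column sums of $U^\delta$ are at most five, and all $|J_i|\le m\log L$. Outside $J_i$, we then have $A_{ij}\le(6/m)e^{-\log^2L}$.

For (P3), put $\theta=L^{-2/3}$. Call a row good if no other pair $(a_{i'},b_{i'})$ is within distance $\theta$ of its own in the maximum norm. The expected number of other rows is at most $4L^{2/3}$.

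Condition on the queries and take two good rows. Their strips can meet only if their slopes differ by at least $\theta/2$, since $\delta\log L=o(\theta)$. The intersection then has area at most $C(\delta\log L)^2/\theta$. The expected number of common keys is at most $CL^{-2/15}\log^2L\le L^{-1/10}$. So there are 30 or more with probability at most $L^{-3}$, and a union bound applies.

Fix an instance with these properties. It does not depend on $\alpha$.

**Part (a).** Set
$$\zeta=L^{-1/(125\sqrt\alpha)},\qquad\eta=\zeta^{1/7},\qquad\tau=\eta^2/150,\qquad R=\lceil M/(\tau\eta)\rceil.$$
Since $\operatorname{TV}(A_i,P_i)=1-\sum_j\min\{A_{ij},P_{ij}\}$, it suffices to prove
$$\frac1L\sum_{i,j}\min\{A_{ij},P_{ij}\}\le CM^3\eta.\tag{6}$$
We may assume $M\eta\le1$. Then $M/\tau\le150\eta^{-3}\le L^{1/10}$.

Consider a random walk on nodes $(h,u)$, where $u$ is a position. At $(h,u)$, use the convex weights that define row $u$ of $P^h$ to choose either the identity or a head $g<h$. In the first case, stop at key $u$. In the second, move to $(g,u')$ with probability $\tilde A^g_{uu'}$. The final key has law $P^h_u$, and each head is used at most once.

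Call $j$ an *atom* of $(h,u)$ if $P^h_{uj}>\tau$. Say that the node *serves* a good row $i$ if its non-atoms in $J_i$ have total mass at least $\eta$. A node serves fewer than $2/\eta$ rows. Indeed, if it served $n=\lceil2/\eta\rceil\le3/\eta$ rows, inclusion–exclusion and (P3) would give it total mass at least $n\eta-15n^2\tau\ge1.1$.

For a good row $i$ and a key $j$, define
$$\begin{aligned}S_i&=\{i\}\cup\{u:(h,u)\text{ serves }i\text{ for some }h\le M\},\\V_j&=\{u:j\text{ is an atom of }(h,u)\text{ for some }h\le M\}.\end{aligned}$$
Each position lies in at most $M/\tau$ of the sets $V_j$. Also, $\sum_i|S_i|\le3ML/\eta\le ML/\tau$. So at most $\eta L$ rows have $|S_i|>R$, and at most $\eta L$ keys have $|V_j|>R$.

Start the walk at $(M+1,i)$. If every later node serves $i$, the final key lies in $S_i$. Otherwise, let $(g,u')$ be the first later node that does not serve $i$. The walk enters it through head $g$ from a position in $S_i$. From there, it ends at a non-atom in $J_i$ with probability less than $\eta$. If it ends at an atom $j$, then $u'\in V_j$. Hence, for $j\in J_i\setminus S_i$,
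$$P_{ij}\le e_{ij}+\sum_{g\le M}\sum_{u\in S_i}\sum_{u'\in V_j}\tilde A^g_{uu'},\qquad e_{ij}\ge0,\quad\sum_je_{ij}\le\eta.\tag{7}$$

From the left side of (6), discard the rows that are not good or have $|S_i|>R$, and the keys with $|V_j|>R$. Also discard the pairs with $j\notin J_i$ or $j\in S_i$. By (P2) and (P3), the discarded terms total at most
$$L^{-1/4}+\eta+10\eta+L^{-2}+6R/m\le CM\eta.$$

For $g\le M$ and $a,b\le R$, let $W^{g,a,b}_{ij}$ be the entry of $\tilde A^g$ indexed by the $a$th element of $S_i$ and the $b$th element of $V_j$. It is defined on the product set where both elements exist. Its row sums are at most $M/\tau\le L^{1/10}$, and (3) gives $\gamma_2(\log(LW^{g,a,b}))\le2\beta$.

On the remaining pairs, the triple sum in (7) is the sum of these $MR^2$ matrices. The function $t\mapsto\min\{A_{ij},t\}$ is subadditive on $[0,\infty)$. By Lemma A.2 below, the remaining pairs contribute at most $\eta+CMR^2\zeta$. Since $R\le300M\eta^{-3}$ and $\zeta=\eta^7$, this proves (6).

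**Part (b).** Put $\Gamma=12\beta\Lambda^2H$ and $G=\Gamma^T$. Compare the input zero with the input that equals $1/G$ at position $j$ and zero elsewhere. Let $d_i$ be the distance between the two states at position $i$ before some layer, and suppose that $\max_id_i\le1/\Gamma$.

Let $\tilde A$ be a head of this layer on the zero input. Its logit at $(i,l)$ changes by some $\Delta_{il}$ with $|\Delta_{il}|\le\beta\Lambda(d_i+d_l)\le1/2$. So its $i$th row changes in $\ell_1$ by at most
$$2\sum_l\tilde A_{il}|e^{\Delta_{il}}-1|\le4\beta\Lambda\big(d_i+(\tilde Ad)_i\big).$$
Including the change in values, the head output changes by at most $5\beta\Lambda(d_i+(\tilde Ad)_i)$. The distances after the layer therefore satisfy, entrywise,
$$d'\le\Gamma\cdot\frac12\Big(I+\frac1H\sum_{h\le H}\tilde A^h\Big)d.$$
The matrix multiplying $\Gamma$ is stochastic, so the assumption on $d$ holds at every layer by induction.

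The product $P$ of these $T$ stochastic matrices comes from a mixing network with $TH\le G$ heads, and it does not depend on $j$. The two final outputs at position $i$ differ by at most $P_{ij}$. The accuracy assumption gives $P_{ij}\ge A_{ij}/G-2/L$, so $\min\{A_{ij},P_{ij}\}$ has the same lower bound. Summing over $j\in J_i$, averaging over $i$ and using (6),
$$\frac1{2G}\le CG^3\eta+\frac{2m\log L}L\le C'G^3\eta.$$
As $G\ge\log L$ is large, $G^5\ge1/\eta$. Finally, $G\le(\beta\Lambda H)^{2T}$, so $(\beta\Lambda H)^T\ge L^{1/(8750\sqrt\alpha)}$. ∎

**Lemma A.2 (One head captures little).** Assume (P1) and (P2), and let $\beta=\alpha\log L$ with $\alpha\ge1$. Let $W$ be a positive matrix on a product subset of $[L]\times[L]$, with row sums at most $L^{1/10}$ and $\gamma_2(\log(LW))\le2\beta$. Then, summing over this subset,
$$\frac1L\sum_{i,j}\min\{A_{ij},W_{ij}\}\le C\zeta.$$

*Proof.* Define
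$$X=1+\frac{\log(LW)-\frac14\log L}{2\beta}.$$
Then $\gamma_2(X)\le2$ and $X_{ij}\ge-1$. Let $\mathsf T_g$ be the Chebyshev polynomial of degree $g=\lfloor(\log L)/100\rfloor$. The recurrence $\mathsf T_{g+1}(x)=2x\mathsf T_g(x)-\mathsf T_{g-1}(x)$ gives $\gamma_2(\mathsf T_g(X))\le5^g$. So $\Phi=\mathsf T_g(X)^2$, extended by zero, satisfies $\gamma_2(\Phi)\le25^g\le L^{1/30}$.

Where $W_{ij}\le L^{-3/4}$, we have $|X_{ij}|\le1$ and hence $\Phi_{ij}\le1$. Each row has at most $L^{17/20}$ other entries. By (P1), the mean row sum of $U$ is at most $1+L^{-1/25}$. Using (4),
$$\frac1L\sum_{i,j}A_{ij}\Phi_{ij}\le1+L^{-1/25}+3L^{-9/10+17/20+1/30}+2L^{1/30-1/25}\le2.$$

Where $W_{ij}\ge L^{-1/2}$, we have $X_{ij}\ge1+1/(8\alpha)$. Since $\mathsf T_g(x)\ge\frac12(x+\sqrt{x^2-1})^g$ for $x\ge1$,
$$\Phi_{ij}\ge\frac14\Big(1+\frac1{2\sqrt\alpha}\Big)^{2g}\ge\frac14e^{0.8g/\sqrt\alpha}\ge\frac1{C\zeta}.$$
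These entries therefore contribute at most $C\zeta$. By (P2), the others contribute at most $L^{-1/2}m\log L+L^{-2}\le\zeta$. ∎

### A.4 Proofs of Theorem 3.1 and Corollary 3.2

There are real quadratic fields with an infinite, totally real 2-class field tower [27, 28]. Unramified extensions preserve the root discriminant. Taking intermediate fields, we get an absolute constant $\rho\ge1$ such that **for every power of two $N\ge2$, some totally real field of degree $N$ has discriminant at most $\rho^N$.**

We identify this field with its image under $\sigma_1$. Write $\mathcal O$ for its ring of integers, and put $[x]=\max_s|\sigma_s(x)|$.

*Proof of Theorem 3.1.* Put $t_{ij}=\langle q_i,k_j\rangle$ and $B=L^{2c}$. The degree $N$ is chosen in Step 6. Let $C_1=4C_0$, where $C_0$ is the constant of Lemma A.3 below.

**Step 1: keys.** Let $\theta_0\in[-1,1]$ be a coordinate of $k_j/L^c$. Lemma A.3 lets us choose successive digits $\xi_s\in\mathcal O$ with $[\xi_s]\le C_1$ and $\theta_{s+1}=2^N(\theta_s-\xi_s)\in[-1,1]$. Then
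$$\Big|\theta_0-\sum_{s=0}^{r-1}2^{-Ns}\xi_s\Big|\le2^{-Nr}.$$
Take the least $r$ with $DB2^{-Nr}\le L^{-2}$, and put $n=Dr$. Collect the digits of key $j$ in $x_j\in\mathcal O^n$. Collect the matching coordinates of $2^{-Ns}q_i/L^c$ in $\omega_i\in[-1,1]^n$. Then $|t_{ij}-B\langle\omega_i,x_j\rangle|\le L^{-2}$.

**Step 2: queries.** Put $B'=nC_1B$ and $\ell=(B')^{1/(N-1)}$. By Lemma A.3, there is $y_i\in\mathcal O^n$ with $\|y_i-\omega_i\|_\infty\le1/B'$ and $[y_{il}]\le C_1\ell$ for all $l$. Define
$$z_{ij}=\langle y_i,x_j\rangle\in\mathcal O,\qquad E_{ij}=B\langle\omega_i-y_i,x_j\rangle.$$
Then
$$[z_{ij}]\le nC_1^2\ell,\qquad\gamma_2(E)\le1,\qquad|t_{ij}-Bz_{ij}-E_{ij}|\le L^{-2}.\tag{8}$$

**Step 3: few values matter.** Put $R=\lceil L^{\varepsilon/4}\rceil$, and let $\mu_i$ be any number within $2R$ of $\max_jt_{ij}$. List all $u\in\mathcal O$ with
$$[u]\le nC_1^2\ell,\qquad|Bu-\mu_i|\le3R.$$
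By (8), the list contains $z_{ij}$ whenever $t_{ij}\ge\max_lt_{il}-3\log L$.

Cut the range of $\sigma_1(u)$ into half-open intervals of length $1/B'$. Cut the range of every other conjugate into half-open intervals of length $\ell$. If two listed elements lie in the same box, their difference has algebraic norm of absolute value below $\ell^{N-1}/B'=1$, so they are equal. The list therefore has length at most
$$(6RnC_1+1)(2nC_1^2+1)^{N-1}\le H:=R(C_2n)^N,$$
for an absolute integer $C_2\ge C_1$. Call its entries $u_{ih}$. Fill unused slots with zero and give them weight zero.

**Step 4: heads.** Define the logits
$$F^h_{ij}=E_{ij}-\frac{5\log L}N\sum_{s=1}^N\sigma_s(z_{ij}-u_{ih})^2.$$
Since $\sigma_s$ is a ring homomorphism,
$$\sigma_s(z_{ij}-u_{ih})=\big\langle(\sigma_sy_i,-\sigma_su_{ih}),\,(\sigma_sx_j,1)\big\rangle.$$
These two vectors have norms at most $Cn\ell$ and $C\sqrt n$. Take tensor squares, concatenate over $s$, and append the factorization of $E$. After padding, this gives a normalized head $\tilde A^h$ of scale $Cn^3\ell^2\log L$ and dimension $N(n+1)^2+n+2$. Its key vector depends only on $k_j$, and its query vector only on $q_i,\mu_i,h$.

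**Step 5: mixing.** Let $\mathcal C_{ih}=\{j:z_{ij}=u_{ih}\}$. On this class, $F^h_{ij}=E_{ij}\in[-1,1]$. Off it, the AM–GM inequality gives $F^h_{ij}\le1-5\log L$.

Put $A'=\operatorname{softmax}(Bz+E)$. By (8), $\|A_i-A'_i\|_1=O(L^{-2})$. If $\mathcal C_{ih}$ is nonempty, then $\tilde A^h_i$ is within $O(L^{-4})$ in $\ell_1$ of $A'_i$ conditioned on $\mathcal C_{ih}$. By Step 3, the keys outside the listed classes have total weight $O(L^{-2})$. Taking $g_{ih}$ proportional to the $A'_i$-mass of $\mathcal C_{ih}$ gives total error $O(L^{-2})\le1/L$.

**Step 6: parameters.** Let $\nu=a\log L/\log(2D)$, where $a=a(c,\varepsilon)>0$ is small.

If $\nu<2$, then $L<(2D)^{2/a}$. In this case $\|q_i\|_2\|k_j\|_2\le DB\le(2D)^{1+4c/a}$, and padding the original head proves both parts of the theorem.

Otherwise, let $N$ be the largest power of two not exceeding $\nu$. Then $r\le(Cc/a)\log(2D)$, so $C_2n\le(Cc/a)(2D)^2$. For small enough $a$,
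$$(C_2n)^N\le L^{a(2+\log_2(Cc/a))}\le L^{\varepsilon/2}.$$
Thus $H\le L^\varepsilon$ and $B'\le L^{3c}$. Since $N-1\ge\nu/4$, we get $\ell^2\le(2D)^{24c/a}$. The scale is at most $(2D)^\kappa\log L$ for some $\kappa=\kappa(c,\varepsilon)$, and the dimension is as stated. This proves (a).

**Step 7: computing the weights and offsets.** Add a token with logit zero in every head. Give it the value $(0,1)$, and give token $j$ the value $(v_j,0)$. At position $i$, head $h$ now returns
$$\frac1{1+Z_{ih}}\Big(\sum_je^{F^h_{ij}}v_j,\ 1\Big),\qquad Z_{ih}=\sum_je^{F^h_{ij}}.$$
So position $i$ can recover $Z_{ih}$ and $(\tilde A^hv)_i$. The class $\mathcal C_{ih}$ is nonempty exactly when $Z_{ih}\ge1/e$. On the nonempty classes, weights proportional to $e^{Bu_{ih}}Z_{ih}$ agree with $g_{ih}$ up to a factor $1+O(L^{-4})$.

Given $\mu_i$, one layer therefore computes $(Av)_i$ within $1/L$. By (8), it also finds $\max_jt_{ij}$ within two, as the largest $Bu_{ih}$ with a nonempty class.

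Let $S=O(c/\varepsilon)$ be least with $R^S\ge DB$. Run this layer with the queries $q_i/R^s$, for $s=S,S-1,\dots,0$. In the first layer, $\mu_i=0$ is valid. In each later layer, $R$ times the previous estimate is within $2R$ of the new maximum. The last layer gives (b). ∎

**Lemma A.3 (Rounding with small conjugates).** Let $C_0=(200\rho)^2$. For every $\theta\in[-1,1]$ and $0<\eta\le1$, there is $x\in\mathcal O$ with $|x-\theta|\le\eta$ and $[x]\le C_0\eta^{-1/(N-1)}$.

*Proof.* Put $r_1=\eta$, and $r_s=C_0\eta^{-1/(N-1)}$ for $s\ge2$. Then $\prod_sr_s\ge(200\rho)^N$. Consider the lattice $\mathcal L=\{(\sigma_s(x)/r_s)_s:x\in\mathcal O\}$.

Its dual $\mathcal L^*$ consists of the vectors $(r_s\sigma_s(y))_s$ with $y$ in the inverse different. Every nonzero such $y$ has algebraic norm at least $\rho^{-N}$ in absolute value. So every nonzero $\xi\in\mathcal L^*$ satisfies $\prod_s|\xi_s|\ge200^N$. In particular, each half-open unit cube contains at most one point of $\mathcal L^*$.

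Let $\phi(t)=\max\{0,1-|t|\}$. With the convention $e^{-2\pi it\xi}$, its Fourier transform is $\hat\phi(\xi)=(\sin(\pi\xi)/\pi\xi)^2\le2(1+|\xi|)^{-2}$. Summing over unit cubes,
$$\sum_{\xi\in\mathcal L^*\setminus\{0\}}\prod_s\hat\phi(\xi_s)\le\Big(\frac2{\sqrt{200}}\Big)^N\sum_{\xi\in\mathcal L^*}\prod_s(1+|\xi_s|)^{-3/2}\le\Big(\frac{12}{\sqrt{200}}\Big)^N<1.$$
The term $\xi=0$ equals one. By Poisson summation, the periodization of $\prod_s\phi(t_s)$ over $\mathcal L$ is positive everywhere. Hence every translate of $[-1,1]^N$ meets $\mathcal L$.

The translate centered at $(\theta/\eta,0,\dots,0)$ gives the required $x$. Its first conjugate satisfies $|x|\le2\le C_0$. ∎

*Proof of Corollary 3.2.* A head can be given any larger scale by shrinking and padding its vectors. This changes no logit and increases no Lipschitz constant.

Suppose that $\beta/\log L\to\infty$. For every $\varepsilon$, the scale eventually exceeds that of Theorem 3.1(a). So the least number of heads achieving error $1/L$ is $L^{o(1)}$. Their convex combination is both a mixing network and a normalized Transformer of depth one and gain one. This gives statements 2 and 3.

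Otherwise, there is $\alpha\ge1$ with $\beta\le\alpha\log L$ for infinitely many $L$. Pad the instance of Theorem 2.3 with zeros to dimension $D$. Part (a) of that theorem contradicts statement 2, and part (b) contradicts statement 3. ∎
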